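# On the Maximum Capability of Delayed Sampled-Data Feedback for Nonlinear Uncertain Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** PID control can globally regulate a second order system with an unknown Lipschitz nonlinearity, whatever the known Lipschitz bound, provided that it acts continuously and without delay. We ask how much uncertainty any feedback can handle once delay and sampling are present. We consider systems of order $r\ge2$ with an unknown time-invariant $L$-Lipschitz nonlinearity, a known input delay $\tau$, and $N$ exact state samples and zero-order-hold updates per delay. Let $L^*$ be the supremum of the bounds $L$ for which some deterministic feedback law achieves global regulation. For scalar systems we prove that
$$L^*\tau\sim\frac{\ln N}{2^r-1}\qquad(N\to\infty).$$
For second order systems the constant is $1/3$, whereas sampled PID control fails for every $N$ once $L\tau^2\ge2$. For vector systems we determine the logarithmic growth to within a factor of four.

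## 1. Introduction

Zhao and Guo (2016) proved that a PID controller can globally regulate a moving body subject to an unknown Lipschitz force, with gains depending only on the Lipschitz constant. They also showed that this fails for systems of order three. Higher orders were later treated by extended PID control (Zhao and Guo, 2019), and exact gain regions are now available for several second order classes (Zhao, 2026; Zhao, Zhu and Guo, 2026). In these results the controller acts continuously and instantly.

The 2016 paper ends by proposing to study delays and prescribed sampling rates in relation to the maximum capability of the whole feedback mechanism. Delay and sampling are still listed as further questions by Zhao, Zhu and Guo (2026). Such a comparison requires knowing what that maximum capability is. Xie and Guo (2000) found the critical Lipschitz constant $3/2+\sqrt2$ for first order discrete-time systems. Xue and Guo (2002) and Ren, Cheng and Guo (2014) bounded the capability of sampled-data feedback for first order systems without delay. When the model is known, predictors compensate arbitrarily long delays (Karafyllis and Krstic, 2012, 2013). We know of no corresponding boundary for unknown Lipschitz systems of order two or more with both delay and sampling.

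This paper determines that boundary asymptotically for scalar systems of every order $r\ge2$, among deterministic laws with exact state samples. If $\lambda$ is the largest open-loop growth rate in the uncertainty class, then the least number of samples per delay that permits global regulation is
$$\exp\big((2^r-1+o(1))\lambda\tau\big)\qquad(\tau\to\infty).$$
The coefficient $2^r-1$ arises because exploring the unknown function at new positions requires large velocities, at which it must have been explored one delay earlier, and so on along the chain. For vector systems we bound the coefficient above and below within a factor of four.

Several of our tools have earlier sources. Estimating a Lipschitz function from nearby data, and constructing a bad function along the closed-loop trajectory, follow Xie and Guo (2000). We also use predictor feedback, a shrinking scale as in Brockett and Liberzon (2000), and volume counting as in data-rate theorems (Nair and Evans, 2004). The new ingredients are a hierarchy of probing signals and a matching obstruction that applies to every law.

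Section 2 sets up the problem, Section 3 states the results, and Section 4 proves them. Section 5 concludes, and the Appendix proves three lemmas.

## 2. Problem Formulation

Let $n\ge1$, $r\ge2$ and $X=(x_0,\dots,x_{r-1})$, with blocks $x_j\in\mathbb R^n$. Consider
$$\begin{cases}\dot x_j=x_{j+1},& 0\le j\le r-2,\\ \dot x_{r-1}=f(X)+u(t-\tau)+w(t).\end{cases}\tag{1}$$
For $r=2$ this is Newton's law for a body of unit mass. The disturbance $w$ is measurable and satisfies $\|w(t)\|\le\bar w$, where $\|\cdot\|$ is the Euclidean norm. The function $f$ is an unknown member of
$$\mathscr F_L=\{f:\mathbb R^{nr}\to\mathbb R^n \mid \|f(X)-f(Y)\|\le L\|X-Y\|\ \text{ for all }X,Y\}.$$

The sampling period is $h=\tau/N$, with $N$ a positive integer. A *feedback law* is any sequence of maps $U_k$, applied as
$$u(t)=U_k\big(X(0),X(h),\dots,X(kh)\big),\qquad t\in I_k:=[kh,(k+1)h),\tag{2}$$
with $u(t)=0$ for $t<0$. No regularity or size restriction is placed on the $U_k$. They may depend on $L,\tau,h,\bar w$ and the setpoint $y^*\in\mathbb R^n$, but not on $f$.

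Put $X^*=(y^*,0,\dots,0)$. We call $\mathscr F_L$ *regulable* if, for each $y^*$ and for $w=0$, one law gives $X(t)\to X^*$ for all $f\in\mathscr F_L$ and all $X(0)$. The maximum capability of feedback is
$$L^*(\tau,N)=\sup\{L>0\mid\mathscr F_L\text{ is regulable}\}.$$
We also write $N^*(L,\tau)$ for the least $N$ at which $\mathscr F_L$ is regulable.

## 3. The Main Results

Define $\lambda=\lambda(L)>0$ by
$$\lambda^{-2}+\lambda^{-4}+\dots+\lambda^{-2r}=L^{-2},\tag{3}$$
and set
$$\theta_-=\max\{2^r-1,\ n2^{r-2}\},\qquad \theta_+=(3n+1)2^{r-2}-n.$$
Then $\theta_+<4\theta_-$ always, and $\theta_-=\theta_+=2^r-1$ when $n=1$.

**Theorem 1.** *There is $c_0=c_0(n,r)>0$ with the following property. If*
$$\lambda h\le c_0e^{-\theta_+\lambda\tau},$$
*then for every $y^*$ and $\bar w\ge0$ there is a law (2) such that, for all $f\in\mathscr F_L$, all $X(0)$ and all admissible $w$,*
$$\|X(t)-X^*\|\le Me^{-\mu t}\big(\|X(0)-X^*\|+\|f(X^*)\|\big)+M\bar w,\qquad t\ge0.$$
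*The constants $M,\mu>0$ depend only on $n,r,L,\tau$.*

**Theorem 2.** *For every $0<\vartheta<\theta_-$ there is $T_0=T_0(n,r,\vartheta)$ with the following property. If*
$$\lambda\tau\ge T_0+(\ln\lambda)^2\qquad\text{and}\qquad\lambda h\ge e^{-\vartheta\lambda\tau},$$
*then for every law (2) and every $X(0)$ there is $f\in\mathscr F_L$ for which $\sup_{t\ge0}\|X(t)\|=\infty$ with $w=0$. This remains true if $U_k$ may use the whole path $X|_{[0,kh]}$.*

Together the two theorems locate the boundary.

**Corollary 1.** *For fixed $\tau>0$,*
$$\frac1{\theta_+}\le\liminf_{N\to\infty}\frac{\tau L^*(\tau,N)}{\ln N}\le\limsup_{N\to\infty}\frac{\tau L^*(\tau,N)}{\ln N}\le\frac1{\theta_-}.$$
*In particular, for $n=1$ the limit exists and equals $1/(2^r-1)$. Moreover, for $n=1$ and fixed $L>0$,*
$$\lim_{\tau\to\infty}\frac{\ln N^*(L,\tau)}{\tau}=(2^r-1)\lambda.$$

**Remark 1.** The exponent can be understood informally as follows. Take $n=\lambda=1$ and $E=e^\tau$, and suppose that the state must stay of order one between probes.

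An unknown force is amplified by $E$ before the controller can react. Positions of order one must therefore be explored within time $E^{-1}$, which requires velocity $E$. The force at that velocity must be measured one delay earlier. It has size $E$ and its effect is amplified by $E^2$, so this measurement may last only $E^{-3}$. Each further integrator replaces the available time $\sigma$ by $\sigma^2/E$, which gives the exponents $3,7,15,\dots$

**Remark 2.** The PID gains of Zhao and Guo (2016) are independent of $n$. With delay, the dimension matters for every law: for $r=2$ the exponent lies between $\max\{3,n\}$ and $2n+1$.

Finally, we compare this boundary with PID control. For $r=2$ and $e=x_0-y^*$, the sampled PID law is
$$U_k=k_pe(kh)+k_ih\sum_{l=0}^ke(lh)+k_d\dot e(kh).\tag{4}$$

**Proposition 1.** *Let $r=2$, $w=0$ and $L\tau^2\ge2$. For every $N$ and all real $k_p,k_i,k_d$, there are $f\in\mathscr F_L$ and $X(0)$ for which (4) gives $\sup_{t\ge0}\|e(t)\|=\infty$.*

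**Remark 3.** Proposition 1 is a sampled version of the classical critical delay for balancing a pendulum (see Stépán, 2009). Its proof uses the differentiation argument of Kharitonov et al. (2005). It shows that the capability of (4) stays bounded as $N\to\infty$, while that of feedback tends to infinity. The law of Theorem 1 pays for this with very large probing transients, and is not proposed as a practical design.

## 4. Proofs of the Main Results

For the two theorems we first normalize. Replace $t,\tau,h$ by $\lambda t,\lambda\tau,\lambda h$, replace $x_j$ by $\lambda^{-j}(x_j-x_j^*)$, and divide $f,u,w,\bar w$ by $\lambda^r$. Then $X^*=0$, and $\mathscr F_L$ becomes the class $\mathscr F$ of functions that are $1$-Lipschitz for the norm
$$\|X\|_a=\Big(\sum_ja_j\|x_j\|^2\Big)^{1/2},\qquad a_j=L^2\lambda^{2j-2r},\qquad\sum_ja_j=1.$$
Put $|X|=\max_j\|x_j\|$, so that $\|X\|_a\le|X|$. Distances and Lipschitz constants refer to $|\cdot|$ unless stated otherwise.

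With $v(t)=u(t-\tau)$, write (1) as
$$\dot X=AX+B(f(X)+v+w).$$
Let $X_k=X(kh)$. The value $v_k$ of $v$ on $I_k$ may depend on $X_0,\dots,X_{k-N}$.

The map $X\mapsto AX+Bf(X)$ is $1$-Lipschitz. Hence, if $X$ and $Y$ solve this equation with the same $f$ and $v$, with forcing terms that differ by $q$, and $X(s)=Y(s)$, then
$$|X(t)-Y(t)|\le\int_s^te^{t-\sigma}|q(\sigma)|\,d\sigma.\tag{5}$$

Next let $h\le1/4$, $\rho_k=\sup_{I_k}|X-X_k|$ and $F_k=AX_k+B(f(X_k)+v_k)$. On $I_k$ we have $|\dot X-F_k|\le\rho_k+\bar w$. Thus $h|F_k|\le|X_{k+1}-X_k|+h(\rho_k+\bar w)$, and both $\rho_k$ and $h|\dot X|$ are at most $|X_{k+1}-X_k|+2h(\rho_k+\bar w)$. It follows that
$$\max\{\rho_k,\ h|\dot X|\}\le2|X_{k+1}-X_k|+\bar w\qquad\text{a.e. on }I_k.\tag{6}$$

### Proof of Theorem 1

In this proof $C$ denotes constants depending only on $n,r$.

A *probe* is a Lipschitz curve $\xi$ in $\mathbb R^{nr}$, defined on finitely many consecutive sampling intervals and vanishing at both ends, together with a step function $\alpha$ whose values we call *anchors*. On each sampling interval, the last block $\xi_{r-1}$ must be affine and $\alpha$ must be constant. The probe *rests* at $Y$ if $\xi\equiv Y$ on some sampling interval. Its *cost* is $\int(1+\gamma)\,dt$, where
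$$\gamma=|\xi-\alpha|+|\dot\xi-A\xi-B\dot\xi_{r-1}|.$$

**Lemma A.** *Let $Q\ge4$ be an integer and $h\le Q^{-\theta_+}$. There are finite sets $\mathcal A_0,\dots,\mathcal A_{r-1}$ and probes numbered $0,\dots,r-1$ such that:*

1. *probe $j$ rests at every point of $\mathcal A_j$, and its anchors lie in $\{0\}\cup\bigcup_{i>j}\mathcal A_i$;*
2. *probe $j$ has cost at most $CQ^{-j-1}$ and satisfies $|\xi|\le CQ^{\theta_+}$;*
3. *every $Y$ with $|Y|\le2$ is within $C/Q$ of $\mathcal A_0$.*

**Lemma B.** *There are a matrix $K$ and $h_0>0$, depending only on $n,r$, with the following property. Let $h\le h_0$ and let $t_1$ be a sampling time. If $\dot Z=AZ+B(KZ(kh)+g)+q$ on each $I_k$ after $t_1$, with $\|g\|\le|Z|$, then*
$$|Z(t)|\le Ce^{-(t-t_1)}|Z(t_1)|+C\int_{t_1}^te^{-(t-s)}|q(s)|\,ds.$$

Take $Q=\lceil C_1e^\tau\rceil$ and $\varepsilon=e^\tau/Q\le1/C_1$. The large constant $C_1=C_1(n,r)$ is chosen last, and no constant $C$ depends on it. With $c_0=(2C_1)^{-\theta_+}$, the hypothesis gives $h\le Q^{-\theta_+}$. For large $C_1$ we have $h\le\min\{h_0,1/4\}$, and each probe lasts at most one time unit.

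*Step 1: the model.* Put
$$\phi_i=\frac{x_{r-1}((i+1)h)-x_{r-1}(ih)}h-v_i,\qquad d_i=2|X_{i+1}-X_i|+2\bar w.$$
Since $\phi_i$ is the mean of $f(X)+w$ over $I_i$, (6) gives $\|f(X_i)-\phi_i\|\le d_i$.

For $k>N$, select by a fixed rule a function $\hat f_k\in\mathscr F$ that satisfies these inequalities for all $i<k-N$. One exists, since $f$ satisfies them. Then
$$\|(f-\hat f_k)(Y)\|\le2|Y-X_i|+2d_i,\qquad i<k-N.\tag{7}$$

Let $m=|X_0|+\|\phi_0\|+d_0$. Each of $|X_0|$, $\|f(0)\|$, $\|\hat f_k(0)\|$ and $\bar w$ is at most $m$. Since $v_0=0$,
$$m\le C(|X_0|+\|f(0)\|+\bar w).\tag{8}$$

*Step 2: the law.* Choose a multiple $T$ of $h$ in $[\tau+1,\tau+2]$. For $p\ge0$ set
$$t_p=(1+pr)T,\qquad R_p=Qe^{t_1}(2^{-p}m+\bar w).$$
Thus $R_{p+1}\le R_p\le2R_{p+1}$ and $\bar w\le R_p/Q$.

In *cycle* $p$, the interval $[t_p,t_{p+1})$, start probe $j$ at time $t_{p+1}-(j+1)T$, with its curve and anchors multiplied by $R_p$. Put $\xi=\alpha=0$ at all other times. This defines $\xi,\alpha,\gamma$ on $[0,\infty)$. Over probe $j$ of cycle $p$,
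$$\int(R_p+\gamma)\,dt\le CR_pQ^{-j-1}.\tag{9}$$
Since $T\ge\tau+1$, the data from each probe enter $\hat f_k$ by the time the next probe starts.

Let $\hat X_k$ be the state at time $kh$ predicted from $X_{k-N}$, using $\hat f_k$, the inputs already chosen, and $w=0$. With $\dot\xi_{r-1}$ and $\alpha$ evaluated on $I_k$, define
$$v_k=\begin{cases}0,&kh<t_0,\\ \dot\xi_{r-1}-\hat f_k(\alpha),&t_0\le kh<t_1,\\ \dot\xi_{r-1}-\hat f_k(\alpha)+K(\hat X_k-\xi(kh)),&kh\ge t_1.\end{cases}$$
This uses only $X_0,\dots,X_{k-N}$, so it is a law of the form (2). If $m=0$, then $X\equiv0$. Assume $m>0$.

Put $Z=X-\xi$ and $g=f(X)-f(\xi)$, so that $\|g\|\le|Z|$. Let $\chi$ be the indicator of $t\ge t_1$. On $I_k$,
$$\dot Z=AZ+B(\chi KZ(kh)+g)+q,\tag{10}$$
where $|q|\le2m$ before $t_0$, and afterwards
$$|q|\le\gamma+\|(f-\hat f_k)(\alpha)\|+\bar w+C\chi|\hat X_k-X_k|.\tag{11}$$

We prove the following two statements by induction on $p$:
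$$|Z|\le R_p/4\quad\text{on }[t_p,t_{p+1}],\tag{12}$$
$$\|(f-\hat f_k)(Y)\|\le C_2R_p/Q\quad\text{if }|Y|\le R_p\text{ and }kh\ge t_{p+1}.\tag{13}$$
The constant $C_2=C_2(n,r)$ is determined in Step 4. Assume both statements for all earlier cycles.

*Step 3: proof of (12).* We have $|Z(t_p)|\le R_p/2$. For $p\ge1$ this follows by induction, and for $p=0$ it follows from $|Z|\le3me^{t_0}$ on $[0,t_0]$.

Suppose that $|Z|\le R_p$ on $[t_p,t]$, where $t\le t_{p+1}$. By continuity, it suffices to show that $|Z(t)|\le C\varepsilon R_p$ and then take $C_1$ large.

Consider an anchor $\alpha$ used in $[t_p,t]$, and any $k$ with $kh$ at or after the start of the probe that uses it. If $\alpha\ne0$, an earlier probe of this cycle rested at $\alpha$ on some $I_i$. There $|X_i-\alpha|\le R_p$ and $d_i\le6R_p$, so (7) gives
$$\|(f-\hat f_k)(\alpha)\|\le14R_p.\tag{14}$$
For $\alpha=0$ the error is at most $2m$ if $p=0$, and at most $C_2R_{p-1}/Q$ otherwise. Thus (14) also holds for $\alpha=0$ when $C_1$ is large.

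Let $p=0$. Then $|\dot Z|\le|Z|+|q|$ on $[0,t]$. Outside the probes $|q|\le3m$. Over probe $j$, (9), (11) and (14) give $\int|q|\le CR_0Q^{-j-1}$. Therefore
$$|Z(t)|\le4me^{t_1}+CR_0\sum_{j=0}^{r-1}e^{(j+1)T}Q^{-j-1}\le C\varepsilon R_0.$$

Now let $p\ge1$ and $t_p\le kh\le t$. All probes of earlier cycles end by time $kh-\tau$. In the window $[kh-\tau,kh]$ there are two kinds of times.

- Outside the probes, $|X|=|Z|\le R_{p-1}$, so (13) gives $\|(f-\hat f_k)(X)\|\le2C_2R_p/Q$.
- During a probe, (14) gives $\|(f-\hat f_k)(X)\|\le16R_p+2\gamma$.

By (5) and (9),
$$|\hat X_k-X_k|\le Ce^\tau R_p/Q=C\varepsilon R_p\le R_p.\tag{15}$$
Hence $|q|\le C\varepsilon R_p$ outside the probes, and $\int|q|\le CR_p/Q$ over each probe. The corresponding bounds hold in cycles $1,\dots,p-1$.

Each cycle has length at least $2$, and $R_i\le2^{p-i}R_p$ for $i\le p$. Lemma B therefore gives
$$|Z(t)|\le C\varepsilon\sum_{i=0}^pR_ie^{-2(p-i)}\le C\varepsilon R_p.$$
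This proves (12).

*Step 4: proof of (13).* During probe $0$ of cycle $p$, (10)–(12), (14) and the last bound in (15) give $|\dot Z|\le CR_p+\gamma$. This constant does not involve $C_2$. By (9), $Z$ stays within $CR_p/Q$ of its value $Z^0$ at the start of that probe.

Let $|Y|\le R_p$, so that $|Y-Z^0|\le2R_p$. By Lemma A, the probe rests on some $I_i$ at a point within $CR_p/Q$ of $Y-Z^0$. Then $|Y-X_i|$ and $d_i$ are both at most $CR_p/Q$. Now (7) gives (13), with a constant $C_2$ independent of $p$ and $C_1$. The induction is complete.

Finally, $|X|\le R_0$ before $t_0$, and $|X|\le CQ^{\theta_+}R_p$ in cycle $p$. With (8), this gives the asserted estimate, at the normalized rate $\ln2/(r(\tau+2))$. ∎

### Proof of Theorem 2

Now $w=0$, and $C$ may depend on $n,r,\vartheta$. We take $\tau$ sufficiently large in terms of these three parameters, and write $P\lesssim P'$ for $P\le e^{C\sqrt\tau}P'$.

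The normalized hypotheses give $h\ge e^{-\vartheta\tau}$ and $|\ln\lambda|\le\sqrt\tau$. Hence
$$a_*:=\min_ja_j\ge r^{-1}e^{-2r\sqrt\tau}.$$
The period $h$ enters the proof only through the constancy of $v$ on each $I_k$. Subdividing these intervals if necessary, we may assume $e^{-\vartheta\tau}\le h\le1/4$.

Fix the law and $X(0)$. Let $X_f$ be the closed-loop trajectory for $f$, and put
$$\Gamma_f(t)=\{0\}\cup X_f([0,t]).$$
Induction over the sampling intervals gives the following causality property.

> If $\tilde f=f$ on $\Gamma_f(t)$, then the two trajectories agree on $[0,t]$, and the two inputs $v$ agree on $[0,t+\tau]$.

With $W=\tau-2$, define
$$\ell_f(t)=\int_t^{t+W}e^{t-s}\operatorname{dist}\big(X_f(s),\Gamma_f(t)\big)\,ds.$$
This continuous function measures how far the inputs already committed at time $t$ take the state into unexplored territory. A bound on it limits the range of every block.

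**Lemma C.** *Let $1/\tau\le\nu\le1$ and $\Lambda>0$. Suppose that $|X(0)|\le\Lambda$ and $\ell_f(t)\le\Lambda e^{\nu t}$ for all $t\ge0$. Then the numbers $M_j=\sup_{t\ge0}\|x_j(t)\|/(\Lambda e^{\nu t})$ satisfy*
$$M_j\le C\tau^2/h\qquad(0\le j\le r-1),\tag{16}$$
$$M_j\le C\tau e^{(1-\nu)\omega}\big(1+e^{-\omega/2}M_{j+1}^{1/2}\big)\qquad(j\le r-2,\ 1\le\omega\le W).\tag{17}$$

We fix $\nu\in[1/\tau,1]$, with the value specified in Step 3.

*Step 1: the construction.* Start from
$$f_0(X)=(1-\tau^{-2})\sum_ja_jx_j+d.$$
Since $v=0$ on $[0,\tau)$, we can take $d\in\mathbb R^n$ so large that $\Lambda_0:=\ell_{f_0}(0)>|X(0)|$.

We construct functions $f_k$ and times $0=t_0<t_1<\cdots$ such that
$$\ell_{f_k}(s)\le2^k\Lambda_0e^{\nu s}\quad\text{on }[0,t_k],\quad\text{with equality at }t_k.\tag{18}$$
Write $\ell_k=\ell_{f_k}(t_k)$, so that $\ell_{k+1}\ge2\ell_k$. Put $\delta=\tau^{-4}\sqrt{a_*}$ and $H=e^{2\tau}/h$, and note that $1/\delta\lesssim1$. Each update has the form $f_{k+1}=f_k+\delta\psi_kz_k$, where $z_k$ lies in the closed unit ball $\mathbb B$ of $\mathbb R^n$ and
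$$\psi_k(Y)=\min\Big\{\big(\operatorname{dist}(Y,\Gamma_{f_k}(t_k))-\ell_k/2\big)^+,\ \big(2H\ell_k-|Y|\big)^+\Big\}.$$

The function $\psi_k$ is $1$-Lipschitz and vanishes unless $\ell_k/2<|Y|<2H\ell_k$. Hence at most $C\tau$ of the $\psi_k$ are nonzero at any point. Every finite or infinite sum of updates therefore has Lipschitz constant at most $C\tau\delta\le\tau^{-2}\sqrt{a_*}$.

Since $\sqrt{a_*}|Y|\le\|Y\|_a$, all the resulting functions belong to $\mathscr F$. Each differs from $\sum_ja_jx_j$ by a $2\tau^{-2}$-Lipschitz function.

Suppose that stage $k$ has been reached, and abbreviate $t=t_k$, $\ell=\ell_k$, $\psi=\psi_k$. For $z\in\mathbb B$, let $X^z,\Gamma^z,\ell^z$ refer to $f_k+\delta\psi z$. These trajectories agree up to time $t$ and have the same input up to time $t+\tau$. By (5), for $t\le s\le t+\tau$,
$$|X^z(s)-X^{z'}(s)|\le\delta\|z-z'\|\int_t^se^{s-\sigma}\psi(X^{z'}(\sigma))\,d\sigma.\tag{19}$$
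In particular,
$$|X^z(s)-X^0(s)|\le\delta\ell e^{s-t},\qquad s\le t+W.\tag{20}$$

For $s\le t$, this gives $|\ell^z(s)-\ell^0(s)|\le\tau\delta\ell e^{s-t}$. By (18), the inequality
$$\ell^z(s)<2\ell e^{\nu(s-t)}\tag{21}$$
therefore holds for $s\le t$. If it fails later for some $z$, take $z_k=z$ and let $t_{k+1}$ be the first time of failure. Then (18) holds at stage $k+1$.

It remains to rule out the possibility that (21) holds for all $s\ge0$ and all $z\in\mathbb B$. We assume this in Steps 2 and 3. Lemma C then applies to each $X^z$ with $\Lambda=2\ell e^{-\nu t}$, and gives
$$\|x_j^z(s)\|\le2M_j\ell e^{\nu(s-t)}.\tag{22}$$
The bounds on $M_j$ obtained from (16) and (17) are uniform in $z$.

*Step 2: the trajectories separate.* By (16) and (22), $|X^0|\le H\ell$ on $[t,t+W]$. On that interval we thus have $\psi(X^0)\ge\operatorname{dist}(X^0,\Gamma^0(t))-\ell/2$. With (20), for every $z\in\mathbb B$,
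$$\int_t^{t+W}e^{t-\sigma}\psi(X^z(\sigma))\,d\sigma\ge\ell/2-\tau\delta\ell\ge\ell/4.\tag{23}$$

Let $G$ solve $G^{(r)}=\sum_ja_jG^{(j)}$, with $G^{(r-1)}(0)=1$ and all lower derivatives zero at $0$. The companion matrix is nonnegative and has row sums one. Hence, for $j\le r-1$,
$$\frac{s^{r-1-j}}{(r-1-j)!}\le G^{(j)}(s)\le e^s.$$
Comparison with the solution $e^s(1,\dots,1)$ gives $G^{(j)}(s)\ge c_1e^s$ for $s\ge1/2$, where $c_1=c_1(r)>0$. Applying this to $G$ and $G'$, and using the monotonicity of $G$ for small $s$, we obtain for all $s\ge0$
$$G(s+1)\ge(1+c_1/2)G(s),\qquad\int_0^sG(\sigma)e^{s-\sigma}d\sigma\le CsG(s).\tag{24}$$

Fix $z,z'\in\mathbb B$ and put $y=x_0^z-x_0^{z'}$. This function vanishes up to time $t$. On $[t,t+\tau]$ it satisfies, with zero initial data,
$$y^{(r)}-\sum_ja_jy^{(j)}=\delta\psi(X^{z'})(z-z')+q,\qquad\|q\|\le2\tau^{-2}|X^z-X^{z'}|.$$
Define $S(s)=0$ for $s\le t$, and otherwise
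$$S(s)=\delta\|z-z'\|\int_t^sG(s-\sigma)\psi(X^{z'}(\sigma))\,d\sigma.$$
Variation of constants, (19) and (24) give
$$\big|\,\|y(s)\|-S(s)\big|\le C\tau^{-1}S(s),\qquad s\le t+\tau.$$

The function $S$ is nondecreasing, and $S(s)\ge(1+c_1/2)S(s-1)$. For $s\in J:=[t+\tau-1,t+\tau]$, (23) gives $S(s)\ge c_1\delta\|z-z'\|e^{\tau-1}\ell/4$. Consequently,
$$\|y(s)\|-\|y(s')\|\gtrsim e^\tau\ell\|z-z'\|\qquad(s\in J,\ 0\le s'\le t+W).\tag{25}$$

*Step 3: contradiction with (21).* Since $\vartheta<\theta_-$, there are two cases.

*Case 1: $\vartheta<2^r-1$.* Put $\mu_j=2^{j+1-r}(\vartheta+1)-1$. Then
$$\mu_{r-1}=\vartheta,\qquad\mu_j=(\mu_{j+1}-1)/2,\qquad\mu_0<1.$$
Take $\beta=(1-\mu_0^+)/4$ and $\nu=1-\beta$. Downward induction from (16), using (17) with $\omega=W$, gives $M_j\lesssim e^{(\mu_j^++2\beta)\tau}$. In particular, $M_0\lesssim e^{(1-2\beta)\tau}$.

Let $t'=t+\beta\tau$. By (22), the first block of every point of $\Gamma^z(t')$ has norm $\lesssim e^{(1-\beta)\tau}\ell$. Take $\|z\|=1$ and $z'=0$ in (25). For all $s\in J$ we obtain
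$$\operatorname{dist}(X^z(s),\Gamma^z(t'))+\operatorname{dist}(X^0(s),\Gamma^0(t'))\gtrsim e^\tau\ell.$$
Since $J\subset[t',t'+W]$, it follows that $\ell^z(t')+\ell^0(t')\gtrsim e^{\beta\tau}\ell$. But (21) bounds this sum by $4e^{(\beta-\beta^2)\tau}\ell$. This is impossible for large $\tau$.

*Case 2: $2^r-1\le\vartheta<n2^{r-2}$.* Take $\nu=1/\tau$. By (16), and (17) with $\omega=1$, we have $M_1\lesssim e^{\mu\tau}$, where $\mu=2^{2-r}\vartheta<n$.

By (22), the speeds $\|\dot x_0^z\|$ have a common majorant whose integral over $[0,t+W]$ is $\lesssim e^{\mu\tau}\ell$. Hence there is a set $\mathcal T\subset[0,t+W]$ of $\lesssim e^{\mu\tau}$ times, independent of $z$, such that $x_0^z([0,t+W])$ lies within $\ell$ of $x_0^z(\mathcal T)$.

At time $t+W$, (21) gives
$$\int_J\operatorname{dist}\big(X^z(s),\Gamma^z(t+W)\big)\,ds\le2e^3\ell.$$
The integrand is continuous in $(s,z)$ by (19). By Fubini's theorem and Markov's inequality, there is one $s\in J$ at which it is at most $4e^3\ell$ on at least half the volume of $\mathbb B$. Each $z$ in that set satisfies one of the conditions
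$$\|x_0^z(s)\|\le C\ell,\qquad\text{or}\qquad\|x_0^z(s)-x_0^z(s')\|\le C\ell\ \text{ for some }s'\in\mathcal T.$$
By (25), each of these conditions, with $s'$ fixed, confines $z$ to a set of diameter $\lesssim e^{-\tau}$. Comparing volumes gives $1\lesssim e^{(\mu-n)\tau}$, which is impossible for large $\tau$.

*Step 4: a single destabilizing function.* The construction therefore continues indefinitely. Put
$$f=f_0+\sum_{k\ge0}\delta\psi_kz_k\in\mathscr F.$$
Then $f=f_k$ on the ball $|Y|\le\ell_k/2$, and $\ell_k\to\infty$.

Suppose that $|X_f|\le R$ for all time, and choose $k$ with $\ell_k>2R$. Causality gives $X_{f_k}=X_f$. The definition of $\ell_k$ then gives $\ell_k\le R$, a contradiction. ∎

### Proof of Corollary 1

We return to the original units. By (3), $\lambda/L\to1$ as $L\to\infty$. Fix $\tau$ and let $L=b\ln N/\tau$, with $b>0$. Then
$$\lambda\tau=(b+o(1))\ln N,\qquad\lambda h=N^{-1+o(1)},\qquad(\ln\lambda)^2=o(\lambda\tau).$$
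If $b\theta_+<1$, Theorem 1 applies for large $N$. If $b\theta_->1$, Theorem 2 applies for large $N$ with any $\vartheta\in(1/b,\theta_-)$. The classes $\mathscr F_L$ increase with $L$, so the bounds on $L^*$ follow.

For fixed $L$ and any $0<\vartheta<\theta_-$, the two theorems give, for large $\tau$,
$$\lambda\tau e^{\vartheta\lambda\tau}<N^*(L,\tau)\le\big\lceil c_0^{-1}\lambda\tau e^{\theta_+\lambda\tau}\big\rceil.$$
For $n=1$ this proves the last assertion. ∎

### Proof of Proposition 1

Take $X(0)=X^*$ and $f(X)=L(x_0-y^*)+(1,0,\dots,0)^T$. The first coordinate of the error satisfies $\ddot e=Le+u(t-\tau)+1$.

Put $\gamma=2\cosh(\sqrt Lh)-2$, so that $\gamma>Lh^2$. The sampled transfer functions from the force to $e$ and $\dot e$ have the common denominator $(z-1)^2-\gamma z$. Their numerators have degree one, and the numerator for $e$ is $\gamma(z+1)/(2L)$. Under (4), the $z$-transform of $e(kh)$ is therefore
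$$\frac{\gamma z^{N+1}(z+1)}{2L\,P(z)},\qquad P(z)=z^N(z-1)\big((z-1)^2-\gamma z\big)-q(z),$$
where $q$ has degree at most two.

Whatever the gains, $P'''(1)=6-3\gamma N(N+1)<6-3L\tau^2\le0$. Hence $P'''$ has a real zero greater than one. By the Gauss–Lucas theorem, $P$ has a zero outside the closed unit disc. The numerator does not cancel it, so $e(kh)$ is unbounded. ∎

## 5. Conclusions

For scalar Lipschitz uncertain systems of order $r\ge2$, with known input delay $\tau$ and $N$ exact state samples per delay, the maximum capability of deterministic zero-order-hold feedback is asymptotic to $\ln N/((2^r-1)\tau)$. Faster sampling can thus compensate for any delay, but the required rate is exponential in the delay, with an exponent that roughly doubles with each integrator. The sampled PID law (4) has bounded capability at every rate.

We have not determined the exact constant for $n\ge2$, or the value of $L^*$ for finite $N$. Noisy measurements, output measurements and randomized laws also remain to be studied.

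## 6. Appendix

**Proof of Lemma A.** For $1\le j\le r-1$ put $\pi_j=(3n+1)2^{j-1}-n$. Then
$$\pi_{j+1}=2\pi_j+n,\qquad\pi_j\ge2nj+1,\qquad\pi_{r-1}=\theta_+\ge nr+1.$$
Choose $\kappa\in[1,2]$ such that $\kappa Q^{-\theta_+}$ is a multiple of $h$, and set
$$\sigma_j=\kappa Q^{-\pi_j},\qquad H_j=\kappa^{1-j}Q^{\pi_j-nj-1}.$$
Each $\sigma_j$ is a multiple of $h$, and
$$\sigma_{j+1}\le\sigma_j/4,\qquad H_{j+1}\sigma_j=H_j,\qquad H_j\sigma_j=\kappa^{2-j}Q^{-nj-1}.$$
Define
$$\eta_{r-1}(t)=H_{r-1}\min\{t^+/\sigma_{r-1},1\},\qquad\eta_j(t)=\int_{t-\sigma_j}^t\eta_{j+1}(s)\,ds.$$
By downward induction, $\eta_j$ is nondecreasing, vanishes for $t\le0$, and equals $H_j$ for $t\ge2\sigma_j$.

*Pulses.* Let $b$ be a signed coordinate vector of $\mathbb R^n$, and let $s\ge2\sigma_j$ be a multiple of $h$. The pulse $P_{j,b,s}$ is the curve whose blocks below $j$ vanish, whose block $j$ is $(\eta_j(t)-\eta_j(t-s))b$, and whose higher blocks are the successive derivatives of block $j$.

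It is supported in $[0,s+2\sigma_j]$, and its last block is affine on each sampling interval. On the plateau $[2\sigma_j,s]$ it equals the point $Y_{j,b}$ with block $j$ equal to $H_jb$ and all other blocks zero. Let $\mathcal A_j$ consist of these $2n$ points.

For $j<r-1$, the blocks above $j$ are those of
$$P_{j+1,b,\sigma_j}(t)+P_{j+1,-b,\sigma_j}(t-s).$$
These two inner pulses are supported in $[0,2\sigma_j]$ and $[s,s+2\sigma_j]$. Define the anchor recursively: it is $Y_{j,b}$ on the plateau, the anchor of an inner pulse while that pulse runs, and zero otherwise.

The integral $J_j=\int|P_{j,b,s}-\alpha|\,dt$ satisfies $J_j\le4H_j\sigma_j+2J_{j+1}$, with $J_r=0$. Thus $J_j\le CQ^{-nj-1}$, independently of $s$.

*Probe $j\ge1$.* Concatenate the $2n$ pulses $P_{j,b,3\sigma_j}$, changing the anchor to zero on their outer plateaus. The defect $\dot\xi-A\xi-B\dot\xi_{r-1}$ has norm at most $H_j$. The cost is therefore at most
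$$C(\sigma_j+H_j\sigma_j+J_j)\le CQ^{-nj-1}\le CQ^{-j-1}.$$

*Probe $0$.* Let $\mathcal A_0$ be the rectangular grid through the origin in $[-3,3]^{nr}$ whose mesh in block $j-1$ is $\kappa^{2-j}/Q$, for $1\le j\le r$. It has property 3.

Traverse the grid in back-and-forth lexicographic order, with lower blocks varying more slowly, and join both ends to the origin along grid lines. At most $CQ^{nj}$ steps change block $j-1$.

For $j\le r-1$, perform a step in direction $b$ of block $j-1$ as follows. Add to the current grid point the pulse $P_{j,b,s}$ with $s=Q^{nj}\sigma_j$, and add to block $j-1$ the running integral of block $j$ of that pulse. The total displacement is $H_js\,b$, which is exactly one mesh. Use the anchors of the pulse.

Such a step lasts at most $2s\le4Q^{-nj-1}$. Both the defect and $|\xi-P_{j,b,s}|$ are at most $C$, so its cost is at most $CQ^{-nj-1}$. All these steps together cost at most $C/Q$.

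Perform each step in the last block linearly over one sampling interval, and rest for one interval at each grid point, using anchor zero. These intervals cost at most $CQ^{nr}h\le C/Q$ in total.

Finally, all probes satisfy $|\xi|\le C+\max_jH_j\le CQ^{\theta_+}$. ∎

**Proof of Lemma B.** Choose $K_0$ such that $A_0=A+BK_0$ is Hurwitz, and let $\|\cdot\|_0$ be the norm given by a strict quadratic Lyapunov function for $A_0$. For $\omega\ge1$ put
$$\Omega=\operatorname{diag}(I,\omega^{-1}I,\dots,\omega^{1-r}I),\qquad K=\omega^rK_0\Omega.$$
Then $\Omega(A+BK)=\omega A_0\Omega$ and $|\Omega Bg|\le|\Omega Z|$. For a sufficiently large fixed $\omega$, the function $V=\|\Omega Z\|_0$ therefore satisfies
$$\dot V\le-2V+C|Z-Z(kh)|+C|q|\qquad\text{a.e. on }I_k.$$
Gronwall's inequality gives $|Z(t)-Z(kh)|\le ChV(kh)+C\int_{kh}^t|q|$. With $s=t-kh\in[0,h]$, we obtain
$$V(t)\le(e^{-2s}+Chs)V(kh)+C\int_{kh}^t|q|.$$
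For small $h$ the coefficient of $V(kh)$ is at most $e^{-s}$. Iterating over the sampling intervals proves the lemma. ∎

**Proof of Lemma C.** Put $D_j(t)=\max_{[0,t]}\|x_j\|$ and $D(t)=\max_jD_j(t)$. For fixed $t$, let $d(s)=\operatorname{dist}(X(s),\Gamma_f(t))$. Then
$$d(s)\ge\|x_j(s)\|-D_j(t),\qquad d(s)\ge|X(s)|-D(t).$$
By hypothesis, $\int_t^{t+\sigma}d\le e^\sigma\Lambda e^{\nu t}$ for $0\le\sigma\le W$.

To prove (16), choose a multiple $\sigma$ of $h$ in $[1/2,1]$, and let $t$ be a multiple of $\sigma$. On $[t,t+\sigma]$ the function $y=(|X|-D(t))^+$ starts at zero and satisfies $y\le d$. By (6), $|\dot y|\le4D(t+\sigma)/h$. Hence
$$\big(D(t+\sigma)-D(t)\big)^2\le2\int_t^{t+\sigma}y|\dot y|\le CD(t+\sigma)\Lambda e^{\nu t}/h.$$
It follows that
$$\sqrt{D(t+\sigma)}-\sqrt{D(t)}\le C(\Lambda e^{\nu t}/h)^{1/2}.$$
Summing, and using $D(0)\le\Lambda$ and $\nu\ge1/\tau$, gives (16).

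To prove (17), take any $t\ge0$ and $0\le\sigma\le\omega$. Put
$$y=(\|x_j\|-D_j(t))^+,\qquad\Delta=D_j(t+\sigma)-D_j(t),\qquad F=\int_t^{t+\sigma}d.$$
On this interval $y\le\min\{d,\Delta\}$ and $|\dot y|\le\|x_{j+1}\|\le D_{j+1}(t)+d$. Thus $\Delta^2\le2D_{j+1}(t)F+2\Delta F$, and so
$$\Delta\le2F+\sqrt{2D_{j+1}(t)F}.$$

Taking $t=0$ gives, for $0\le\sigma\le\omega$,
$$D_j(\sigma)\le5e^\sigma\Lambda\le5e^{(1-\nu)\omega}\Lambda e^{\nu\sigma}.$$
Taking $\sigma=\omega$ gives
$$D_j(t+\omega)-D_j(t)\le2\Lambda e^{\nu(t+\omega)}e^{(1-\nu)\omega}\big(1+e^{-\omega/2}M_{j+1}^{1/2}\big).$$
Summing in steps of $\omega$, with $(1-e^{-\nu\omega})^{-1}\le2\tau$, proves (17). ∎
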